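\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Weisfeiler--Leman Dimension Is Sublinear on Simple Spectrum Graphs, but Only Just}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hordan, Dym and Seppelt showed that the $k$-dimensional Weisfeiler--Leman test ($k$-WL) fails on a pair of simple-spectrum multigraphs with $\Theta(k)$ vertices, and asked for an analogue for unweighted graphs. We determine the size of the smallest counterexamples up to a constant factor. For unweighted graphs it is $\Theta(k\sqrt{\log k})$, so linear size is impossible. More generally, for edge multiplicities at most $h$ it is $\Theta\bigl(k+k\sqrt{\log k/\log(h+1)}\bigr)$, uniformly in $h$. This contains the multigraph theorem and shows that linear size is attainable exactly when $h\ge k^{\Omega(1)}$. For unweighted graphs with a sufficiently large constant bound on the degrees, the answer is $\Theta(k\log k/\log\log k)$. For unweighted graphs with a simple Laplacian spectrum it is $\Theta(k)$.
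\end{abstract}

\section{Introduction}

The Weisfeiler--Leman (WL) hierarchy is the usual measure of what a Graph Neural Network (GNN) can distinguish. Many architectures are no stronger than some fixed level of the hierarchy \cite{xu,morris,maron}, so a pair of graphs that defeats that level defeats them too. Cai, F\"urer and Immerman (CFI) \cite{cfi} constructed such pairs for level $k$ with only $O(k)$ vertices.

We study graphs with a \emph{simple spectrum}, that is, without repeated adjacency eigenvalues. Their isomorphism problem is solvable in polynomial time \cite{lm,bgm}. Nevertheless, Hordan, Dym and Seppelt \cite[Theorem~1]{hds} found non-isomorphic simple-spectrum \emph{multigraphs} on $\Theta(k)$ vertices that $k$-WL does not distinguish. They prescribe an eigendecomposition and accept the edge multiplicities that result, which grow with $k$. They leave open whether similar results hold for unweighted graphs.

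Our first result is that the multiplicities can be removed at the cost of a factor $\sqrt{\log k}$ in the number of vertices. We stack $d$ copies of a CFI graph and join the copies by one $d\times d$ matrix for each edge of the base graph. Such a matrix holds about $d^2$ bits, and we show that a constant fraction of them is visible in the spectrum. So $d\approx\sqrt{\log k}$ layers suffice to give each base edge its own eigenvalues.

Our second result is that this cost is necessary for every construction. A simple-spectrum graph that is hard for WL splits into many small invariant subspaces, on which the adjacency matrix acts by distinct integer matrices. There are too few small integer matrices for a counterexample of linear size.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Optimal counterexamples for every bound on the multiplicities} (Theorem~\ref{thm:main}). The optimal size is $\Theta(k\sqrt{\log k})$ for unweighted graphs. The size $\Theta(k)$ of \cite{hds} is already reached with multiplicities at most $k^{\varepsilon}$, for any fixed $\varepsilon>0$.
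\item \textbf{Bounded degree and Laplacian spectra} (Theorems~\ref{thm:degree} and~\ref{thm:laplace}). The optimal sizes in these settings are $\Theta(k\log k/\log\log k)$ and $\Theta(k)$.
\item \textbf{A sublinear level of the hierarchy is complete} (Theorem~\ref{thm:upper}). WL of dimension $O(n/\sqrt{\log n})$ identifies every unweighted simple-spectrum graph on $n$ vertices.
\end{enumerate}

Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:lower} presents the counterexamples and Section~\ref{sec:upper} the completeness result. Full proofs are in the appendices.

\section{Related Work}\label{sec:rw}

\paragraph{Weisfeiler--Leman and simple spectra.}
Our starting point is \cite{hds}, from which we take the decomposition of a cubic CFI graph into vectors constant on fibers and two sign vectors per base edge. Maehara \cite{maehara} has since studied how simple-spectrum graphs are distinguished by homomorphism counts. For patterns of bounded treewidth this is the WL question \cite{dvorak}. We did not have access to the full text of that preprint, and we claim no priority for the mere existence of unweighted counterexamples. Our subject is their optimal size.

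\paragraph{Eigenspaces and coherent algebras.}
Splitting eigenspaces along a stable vertex partition goes back to \cite{lm,bgm} and also underlies the canonicalization in \cite{hds}. Evdokimov and Ponomarenko \cite{ep1,ep2} relate the representations of a coherent algebra to its structure and, in the primitive case, to its base size. Lemmas~\ref{lem:blocks} and~\ref{lem:base} belong to this circle of ideas. We add to them a count of the possible blocks.

\paragraph{Counting spectra.}
Xiang \cite{xiang} proved that almost all graphs are determined by their generalized spectrum, which implies that graphs on $d$ vertices have $2^{\Omega(d^2)}$ different spectra. We need such a count inside a prescribed residue class modulo~$2$, for two coupled matrices, and uniformly in the size of the entries, and we prove it directly. The proof draws on the arithmetic of walk matrices \cite{wang}, its formulation through $\ZZ[x]$-modules \cite{vanwerde}, the simultaneous treatment of all primes in \cite{nw}, and the anti-concentration methods of Odlyzko and Hal\'asz \cite{odlyzko,halasz}. Recovering spectral data from a long known tridiagonal tail is an idea of Hochstadt \cite{hochstadt}.

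\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and spectra}
For an integer $h\ge1$, an \emph{$h$-graph} is a symmetric matrix with zero diagonal and entries in $\{0,\dots,h\}$. A \emph{graph} is a $1$-graph, so graphs have no weights, loops or colors. We write $H=h+1$, and $\varphi(M)$ for the characteristic polynomial of $M$. Logarithms are to base~$2$.

Mesirov and Sweet \cite{ms} proved that every irreducible polynomial of degree $d$ over $\FF_2$ is the term $p_d$ of a recurrence $p_i=(x+\delta_i)p_{i-1}+p_{i-2}$ with $p_{-1}=0$, $p_0=1$ and $\delta_i\in\FF_2$. We use this in matrix form.

\begin{fact}\label{fact:ms}
Let $P$ be the adjacency matrix of the path $1,2,\dots,d$. There is a diagonal $0/1$ matrix $D$ such that the characteristic polynomial of $T=P-D$ is irreducible modulo~$2$.
\end{fact}
We fix such matrices $P$, $D$ and $T$ for every $d$.

\subsection{The Weisfeiler--Leman hierarchy}
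We use the characterization of $k$-WL by the bijective game with $k+1$ pairs of pebbles \cite{cfi,hella}. In each round Spoiler lifts a pair, Duplicator names a bijection $f$ between the two vertex sets, and Spoiler places the pair on some $x$ and $f(x)$. Spoiler wins if the pebbled vertices differ in their equalities or edge weights. Two $h$-graphs are \emph{$k$-WL indistinguishable} if Duplicator can play forever. The other common convention shifts $k$ by one, which does not affect our asymptotic results.

A \emph{$k$-hard pair} consists of two non-isomorphic, $k$-WL indistinguishable $h$-graphs. They must have more than $k$ vertices, since otherwise Spoiler pebbles all of them. We say that $k$-WL \emph{identifies} an $h$-graph that belongs to no $k$-hard pair. The least such $k$ is its \emph{WL dimension}.

\subsection{CFI graphs}
\begin{definition}[\cite{cfi,roberson}]
Let $G$ be a connected cubic graph on $[N]$, let $E(v)$ be the set of edges at $v$, and let $U\subseteq[N]$. The \emph{fiber} $F_v$ consists of the four pairs $(v,S)$ with $S\subseteq E(v)$ and $|S|\equiv|U\cap\{v\}|\pmod 2$. The graph $G_U$ has vertex set $\bigcup_vF_v$. Vertices $(u,S)$ and $(v,S')$ are adjacent when $uv\in E(G)$ and $uv\notin S\triangle S'$.
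\end{definition}

\begin{fact}[\cite{roberson,neuen}]\label{fact:cfi}
The graphs $G_\emptyset$ and $G_{\{1\}}$ are not isomorphic. If $G$ has treewidth at least $k+1$, then Duplicator wins the game on them with $k+1$ pairs of pebbles, using only bijections that preserve every fiber.
\end{fact}

With probability tending to one, a random cubic graph is Hamiltonian \cite{rw} and is an expander \cite{kw}, hence has linear treewidth \cite{dn}. This gives our base graphs.

\begin{fact}\label{fact:base}
For every sufficiently large even $N$ there is a cubic graph on $[N]$ of treewidth $\Omega(N)$ that contains the path $1,2,\dots,N$.
\end{fact}
We call the edges $\{v,v+1\}$ \emph{path edges} and all other edges \emph{chords}.

\section{The smallest simple-spectrum graphs on which WL fails}\label{sec:lower}

Let $n_h(k)$ be the least $n$ for which there is a $k$-hard pair of simple-spectrum $h$-graphs on $n$ vertices.

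\begin{theorem}\label{thm:main}
For all $k\ge2$ and $h\ge1$, with absolute implied constants,
\[
n_h(k)=\Theta\left(k+k\sqrt{\frac{\log k}{\log(h+1)}}\right).
\]
In particular, the smallest $k$-hard pairs of unweighted simple-spectrum graphs have $\Theta(k\sqrt{\log k})$ vertices.
\end{theorem}

\begin{proof}[Proof outline]
The lower bound on $n_h(k)$ follows from Theorem~\ref{thm:upper} below. The construction, given in full in Appendices~\ref{app:layer} and~\ref{app:weights}, has three steps.

\emph{Step 1: Layering.} Take a base graph with $N=\Theta(k)$ vertices and replace every CFI vertex by a path on $d$ vertices. Over a base edge $e$, join these paths according to a symmetric $d\times d$ matrix $B_e$. Duplicator's strategy survives. The adjacency matrix splits into the blocks $T\pm2B_e$ and one quotient block of size $Nd$.

\emph{Step 2: Reduction modulo $2$.} Every block $T\pm2B_e$ is congruent to $T$, so its characteristic polynomial is irreducible. Two such blocks therefore have disjoint simple spectra as soon as their polynomials differ. For the quotient block we use a $2$-adic perturbation argument. To first order only the diagonals of the $B_e$ matter, and we choose them so that the chords disappear. What remains is a path, whose eigenspaces are one-dimensional.

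\emph{Step 3: Many spectra.} We show that $B_e$ can be chosen to avoid any $H^{cd^2}$ given polynomials. The $B_e$ can then be picked one after another once $H^{cd^2}\ge3N$. The resulting $h$-graphs have $4Nd$ vertices.
\end{proof}

Sparse matrices $B_e$ hold only about $d\log d$ bits, and this changes the answer.

\begin{theorem}[Bounded degree]\label{thm:degree}
Fix $\Delta\ge29$. As $k\to\infty$, the smallest $k$-hard pairs of simple-spectrum graphs of maximum degree at most $\Delta$ have $\Theta_\Delta(k\log k/\log\log k)$ vertices.
\end{theorem}

The Laplacian of an unweighted graph can have large diagonal entries. They can do the work of large multiplicities.

\begin{theorem}[Laplacian spectrum]\label{thm:laplace}
The smallest $k$-hard pairs of graphs whose Laplacians have a simple spectrum have $\Theta(k)$ vertices.
\end{theorem}

\begin{corollary}[GNNs on unweighted graphs]
A GNN whose distinguishing power is bounded by $k$-WL fails on a pair of unweighted simple-spectrum graphs with $O(k\sqrt{\log k})$ vertices, and on a pair of unweighted graphs with simple Laplacian spectrum and $O(k)$ vertices.
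\end{corollary}

\section{Identifying graphs with a simple spectrum}\label{sec:upper}

General graphs can have linear WL dimension \cite{cfi}, and so can simple-spectrum multigraphs \cite{hds}. A simple spectrum and small multiplicities together rule this out.

\begin{theorem}\label{thm:upper}
Every simple-spectrum $h$-graph on $n\ge2$ vertices has WL dimension at most
\[
9n\sqrt{\frac{\log(h+1)}{\log n}}+2 .
\]
Every simple-spectrum graph on $n$ vertices with maximum degree at most $\Delta$ has WL dimension $O_\Delta(n\log\log n/\log n)$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, splits $\RR^n$ into minimal subspaces invariant under the algebra computed by $2$-WL. Spoiler wins once the support of each subspace carries a pebble. A sparse random set of pebbles meets most large supports, and few subspaces have large dimension. The remaining subspaces are described by distinct small integer matrices, so they are few as well.

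Together with Theorem~\ref{thm:main}, this gives the worst-case dimension.

\begin{corollary}
The largest WL dimension of a simple-spectrum graph with at most $n$ vertices is $\Theta(n/\sqrt{\log n})$.
\end{corollary}

\section{Conclusion, Limitations and Future Work}

We determined, up to constant factors, how large simple-spectrum graphs must be to defeat $k$-WL, under every bound on the edge multiplicities. Our constants are large, and the matrices $B_e$ behind Theorem~\ref{thm:main} come from a counting argument, so the construction does not yield small benchmark instances. We have not optimized the degree bound $29$, and we do not know whether Theorem~\ref{thm:degree} holds for $\Delta=3$. We also leave open the optimal size for the normalized Laplacian.

\appendix

\section{Layered CFI Graphs}\label{app:layer}

\subsection{Definition of the graphs}
Let $G$ be as in Fact~\ref{fact:base}. Throughout this appendix, $N+1$ is prime and $N\ge4^d$.

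\begin{definition}\label{def:adm}
A family $(B_e)_{e\in E(G)}$ of symmetric $d\times d$ matrices with entries in $\{0,\dots,h\}$ is \emph{admissible} if
\begin{enumerate}
\item the diagonal of $B_e$ is $(0,\dots,0,1)$ for path edges and zero for chords, and
\item the $3N$ polynomials $\varphi(T+2B_e)$ and $\varphi(T-2B_e)$, for $e\in E(G)$, are pairwise distinct.
\end{enumerate}
\end{definition}

Fix an admissible family. On the vertex set of $G_U$, let $A_e$ be the adjacency matrix of the edges lying over $e$. Let $K$ be the adjacency matrix of the union of the complete graphs on the fibers. On $V(G_U)\times[d]$ define
\begin{equation}\label{eq:layer}
\Gamma_U=I\otimes P+K\otimes D+\sum_{e\in E(G)}A_e\otimes B_e .
\end{equation}
The summands have zero diagonals and disjoint supports, so $\Gamma_U$ is an $h$-graph on $4Nd$ vertices. If every $B_e$ is a $0/1$ matrix with at most four ones per row, then all degrees are at most $2+3+3\cdot2\cdot4=29$.

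\subsection{Simple spectrum}
Let $\one_v$ be the indicator vector of $F_v$. For $e\in E(v)$, let $s_{v,e}$ be the vector supported on $F_v$ whose entry at $(v,S)$ is $-1$ if $e\in S$ and $+1$ otherwise. These four vectors are an orthogonal basis of $\RR^{F_v}$. For $e=uv$ we have
\[
K\one_v=3\cdot\one_v,\qquad Ks_{v,e}=-s_{v,e},\qquad A_e\one_v=2\cdot\one_u,\qquad A_es_{v,e}=2s_{u,e},
\]
and $A_es_{v,e'}=0$ for $e'\ne e$. Indeed, the two neighbors of $(u,S)$ in $F_v$ agree with $S$ on $e$ and differ from each other on both other edges at $v$.

Hence $\Gamma_U$ splits into blocks that do not depend on $U$. On $(s_{u,e}\pm s_{v,e})\otimes\RR^d$ it acts as $T\pm2B_e$. On the vectors $\sum_v\one_v\otimes y_v$ it acts as the symmetric integer matrix $Q$ given by
\begin{equation}\label{eq:quot}
(Qy)_v=T'y_v+2\sum_{u:\,uv\in E(G)}B_{uv}\,y_u,\qquad T'=P+3D .
\end{equation}

\begin{lemma}\label{lem:simple}
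$\Gamma_U$ has a simple spectrum.
\end{lemma}
\begin{proof}
The polynomials $\varphi(T\pm2B_e)$ are congruent to $\varphi(T)$ modulo $2$, hence irreducible over $\QQ$. They are distinct, so their product has no repeated root. It remains to show that every eigenvalue $\lambda$ of $Q$ is simple for $Q$ and is not a root of this product.

Embed the algebraic numbers in an algebraic closure of $\QQ_2$. Let $R$ be its valuation ring, and let a bar denote reduction to the residue field $\overline{\FF}_2$. Let $\cO\subset R$ be the ring of integers of the unramified extension of degree $d$, whose residue field is $\FF_{2^d}$. By Hensel's lemma, a monic integer polynomial congruent to $\varphi(T)$ modulo $2$ has $d$ roots in $\cO$, with distinct residues. This applies to $\varphi(T\pm2B_e)$ and to $\varphi(T')$.

\emph{The eigenvalue $\lambda$ is simple for $Q$.} Note that $\lambda\in R$. Take any $\lambda$-eigenvector $y$, scaled so that its entries lie in $R$ and $\bar y\neq0$. Reducing \eqref{eq:quot} gives $\bar T\bar y_v=\bar\lambda\bar y_v$ for every $v$. So $\bar\lambda=\bar\theta$ for an eigenvalue $\theta\in\cO$ of $T'$. Since $T'$ is tridiagonal with ones next to the diagonal, it has a $\theta$-eigenvector $w\in\cO^d$ with $w_d=1$. Since $\bar T$ has distinct eigenvalues, $\bar y_v=c_v\bar w$ for scalars $c_v$, not all zero. Moreover $\gamma=\bar w^\top\bar w$ is nonzero, for otherwise $\bar w$ would be orthogonal to an entire eigenbasis of the symmetric matrix $\bar T$.

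Multiplying the eigenvalue equation by $w^\top$ gives
\[
(\lambda-\theta)\,w^\top y_v=2\sum_{u:\,uv\in E(G)}w^\top B_{uv}\,y_u .
\]
When $c_v\ne0$, the element $w^\top y_v$ is a unit, so $\mu=(\lambda-\theta)/2$ lies in $R$. Divide by $2$ and reduce. In characteristic $2$ we have $\bar w^\top\bar B_e\bar w=\sum_i(\bar B_e)_{ii}\bar w_i^2$, which is $1$ for path edges and $0$ for chords. With $\alpha=\gamma\bar\mu$ and $c_0=c_{N+1}=0$, we obtain
\begin{equation}\label{eq:path}
\alpha c_v=c_{v-1}+c_{v+1}\qquad(1\le v\le N).
\end{equation}
Thus $c_1\ne0$, since otherwise all $c_v$ vanish. So the last entry of $y_1$ is nonzero for every $\lambda$-eigenvector $y$, and the eigenspace is one-dimensional.

\emph{The eigenvalue $\lambda$ is not in $\cO$.} If $\alpha=0$, then \eqref{eq:path} gives $c_{N+1}=c_1\neq0$, because $N$ is even. So $\alpha=\zeta+\zeta^{-1}$ for some $\zeta\ne1$ in $\overline{\FF}_2$, and $c_v=c_1(\zeta^v+\zeta^{-v})/\alpha$. From $c_{N+1}=0$ we get $\zeta^{N+1}=1$, so the order of $\zeta$ is the prime $N+1$. If $\lambda\in\cO$, then $\alpha\in\FF_{2^d}$ and $\zeta\in\FF_{4^d}$. This contradicts $N\ge4^d$. All eigenvalues of the blocks $T\pm2B_e$ lie in $\cO$, so $\lambda$ is not one of them.
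\end{proof}

\subsection{Non-isomorphism}
\begin{lemma}\label{lem:noniso}
$\Gamma_\emptyset$ and $\Gamma_{\{1\}}$ are not isomorphic.
\end{lemma}
\begin{proof}
For each $e=uv$ fix a real eigenvector $w_e$ of $T+2B_e$. The rational vectors orthogonal to $w_e$ form a proper invariant subspace of $\QQ^d$, which is zero because $\varphi(T+2B_e)$ is irreducible. So the entries of $w_e$ have distinct nonzero absolute values.

The formula $(s_{u,e}+s_{v,e})\otimes w_e$ defines an eigenvector in both $h$-graphs, with the same norm and the same simple eigenvalue. An isomorphism must carry the first to $\varepsilon_e$ times the second, for some $\varepsilon_e\in\{\pm1\}$. Comparing absolute values for two edges at $v$ shows that the isomorphism maps a vertex $((v,S),1)$ to a vertex $((v,S'),1)$. Comparing signs for all three edges at $v$ then gives
\[
(-1)^{|S|+|S'|}=\prod_{e\in E(v)}\varepsilon_e .
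\]
The left side is $-1$ for $v=1$ and $+1$ otherwise. Multiplying over all $v$ gives $-1=\prod_e\varepsilon_e^2$, a contradiction.
\end{proof}

\subsection{Indistinguishability}
\begin{lemma}\label{lem:wl}
If $G$ has treewidth at least $k+1$, then $\Gamma_\emptyset$ and $\Gamma_{\{1\}}$ are $k$-WL indistinguishable.
\end{lemma}
\begin{proof}
Duplicator projects the pebbles to the CFI graphs, takes the bijection $f$ supplied by Fact~\ref{fact:cfi}, and plays $(x,i)\mapsto(f(x),i)$. By \eqref{eq:layer}, the weight between $(x,i)$ and $(x',i')$ depends only on $i$, $i'$, the fibers of $x$ and $x'$, and whether $x$ and $x'$ are equal or adjacent. The strategy preserves all of these.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:degree}}
Admissible families come from the following proposition, proved in Appendix~\ref{app:weights}.

\begin{proposition}\label{prop:weights}
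There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, $h\geq1$, $\delta\in\{0,1\}$ and every set $\Sigma$ of polynomials.
\begin{enumerate}
\item[(a)] If $|\Sigma|\le H^{cd^2}$, there is a symmetric $d\times d$ matrix $B$ with entries in $\{0,\dots,h\}$ and diagonal $(0,\dots,0,\delta)$ such that $\varphi(T+2B)$ and $\varphi(T-2B)$ are distinct and lie outside $\Sigma$.
\item[(b)] If $|\Sigma|\le d^{cd}$, there is such a matrix with entries in $\{0,1\}$ and at most four ones per row.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:base} and Bertrand's postulate, we can choose $N=\Theta(k)$, larger than any given absolute constant, so that $N+1$ is prime and $G$ has treewidth at least $k+1$. Let $d\ge d_0$ be least with $H^{cd^2}\ge3N$. Then $d=O\bigl(1+\sqrt{\log N/\log H}\bigr)$, and $4^d\le N$ because $N$ is large. Choose the matrices $B_e$ one at a time by Proposition~\ref{prop:weights}(a), with $\Sigma$ the set of polynomials used so far. The family is admissible. By Lemmas~\ref{lem:simple}--\ref{lem:wl}, $n_h(k)\le4Nd$.

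Conversely, a $k$-hard pair of simple-spectrum $h$-graphs on $n$ vertices has $n>k$. Theorem~\ref{thm:upper} then gives $k<9n\sqrt{\log H/\log k}+2$. These two inequalities give the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Argue in the same way with Proposition~\ref{prop:weights}(b) and the least $d\ge d_0$ with $d^{cd}\ge3N$. Now $d=O(\log N/\log\log N)$, so again $4^d\le N$, and all degrees are at most $29$. The lower bound follows from $n>k$ and the second part of Theorem~\ref{thm:upper}.
\end{proof}

\section{Many Characteristic Polynomials}\label{app:weights}

This appendix proves Proposition~\ref{prop:weights}.

\subsection{Reduction to a leading block}\label{app:tail}
Let $2\le m\le d/2$, and let $X$ be a symmetric $m\times m$ matrix with zero diagonal and entries in $\{0,\dots,h\}$. Let $B$ have leading block $X$, entries $B_{d-1,d}=B_{d,d-1}=1$ and $B_{dd}=\delta$, and zeros elsewhere.

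Then $\varphi(T+2B)\ne\varphi(T-2B)$. If $\delta=1$, the two matrices have different traces. If $\delta=0$, the traces of their squares differ by $8\tr(TB)=16\sum_iB_{i,i+1}>0$.

For $j\le m$, let $M_j^\pm$ be the leading $j\times j$ block of $T\pm2B$. Expanding the determinant gives
\[
\varphi(T\pm2B)=f_1\,\varphi(M^\pm_m)-f_2\,\varphi(M^\pm_{m-1}),
\]
where $f_1$ and $f_2$ are the characteristic polynomials of the trailing blocks of sizes $d-m$ and $d-m-1$. These blocks do not depend on $X$. They are tridiagonal with nonzero entries next to the diagonal, so $f_1$ and $f_2$ are coprime.

Suppose that two choices of $X$ give the same polynomial for the same sign. Then $f_1$ divides the difference of their polynomials $\varphi(M^\pm_{m-1})$. This difference has degree less than $m\le d-m$, so it vanishes. Hence, for each sign, $\varphi(T\pm2B)$ determines the pair
\begin{equation}\label{eq:pair}
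\bigl(\varphi(M^\pm_m),\ \varphi(M^\pm_{m-1})\bigr).
\end{equation}
So $\Sigma$ forbids at most $|\Sigma|$ pairs for each sign. It suffices to find an $X$ for which neither of its two pairs is forbidden.

\subsection{Sparse matrices: proof of part (b)}
Let $a$ be the largest integer with $m=1+3a^2(2a+3)\le d/2$, and put $w=2a+3$. Walk down the indices $m,m-1,\dots,1$. Call $\{m\}$ level $0$, and cut the remaining indices into consecutive levels $1,\dots,3a^2$, each with positions $1,\dots,w$. Between levels, $T$ only joins $m$ to position $1$ of level $1$, and position $w$ of each level to position $1$ of the next.

For $s\ge1$, the block of $X$ with rows in level $s+1$ and columns in level $s$ is a fixed $0/1$ matrix $C_s$. It has zero last row and at most two ones in each row and column. Put $x_1=e_1\in\ZZ^w$ and $x_{s+1}=C_sx_s$. Such matrices can perform either of two operations on the first $w-1$ coordinates:
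\begin{itemize}
\item add coordinate $1$ to another coordinate;
\item add coordinate $2$ to coordinate $1$ and clear coordinate $2$.
\end{itemize}
Two operations double coordinate $1$. With $a(a-1)$ doublings and $2a$ further additions, which is $2a^2$ steps in all, we store the numbers $2^i$ and $2^{aj}$, for $0\le i,j<a$, in positions $3,\dots,2a+2$. For $s>2a^2$, let $C_s$ keep the first $w-1$ coordinates unchanged.

Inside each of the last $a^2$ levels $s$, choose a permutation $\tau_s$ of $\{0,\dots,a-1\}$. For every $i$, join the position storing $2^i$ in the first list to the position storing $2^{a\tau_s(i)}$ in the second. All remaining entries of $X$ are zero. This gives $(a!)^{a^2}=d^{\Omega(d)}$ matrices $X$, each with at most four ones per row.

Fix a sign and write $M=M_m^\pm$. The pair \eqref{eq:pair} determines
\[
\varphi(M_{m-1}^\pm)/\varphi(M)=\sum_{t\ge0}(M^t)_{mm}\,x^{-t-1}.
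\]
The last coordinate of every $x_s$ is zero, so by induction the restriction of $M^se_m$ to level $s$ is $(\pm2)^{s-1}x_s$. A closed walk of length $2s+1$ from $m$ cannot go beyond level $s$. If it takes a step inside level $s$, then it goes straight there and straight back. Hence, for $s>2a^2$,
\[
(M^{2s+1})_{mm}=\pm4^{s}\sum_{i=0}^{a-1}2^{\,i+a\tau_s(i)}+(\text{a term determined by the }\tau_{s'}\text{ with }s'<s).
\]
The binary expansion of the sum determines $\tau_s$. So for each sign the pair \eqref{eq:pair} determines $X$. At most $2|\Sigma|$ of our matrices are therefore excluded, which proves (b) for small $c$. \qed

\subsection{Dense matrices: setup}
Let $m=\lfloor d/2\rfloor$, and choose the entries of $X$ above the diagonal independently and uniformly from $\{0,\dots,h\}$. For either sign, $M_{j+1}^\pm$ arises from $M=M_j^\pm$ by adding a fixed diagonal entry and the \emph{border}
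\[
b=e_j\pm2\xi,\qquad \xi\text{ uniform in }\{0,\dots,h\}^j .
\]
View $\Lambda=\ZZ^j$ as a $\ZZ[x]$-module on which $x$ acts by $M$. We will show that for many $M$ a bounded number of borders generates $\Lambda$. The polynomials belonging to these borders then determine $M$ almost uniquely.

Put $z=\max(j,H)$. Below, ``large $j$'' means larger than an absolute constant, independent of $h$ and $T$.

A maximal ideal $\mm$ of $\ZZ[x]$ has a finite residue field, and at most $q$ maximal ideals have a residue field of size $q$. The \emph{multiplicity} of $M$ at $\mm$ is the dimension of $\Lambda/\mm\Lambda$ over $\ZZ[x]/\mm$. It equals the corank of $M-xI$ over this field.

\begin{lemma}\label{lem:few}
Let $j$ be large and let $b$ be any possible border. Then $M$ has a simple spectrum, and $b$ spans $\Lambda/\mm\Lambda$ for all but at most $z^4$ maximal ideals $\mm$. The exceptional ideals have odd residue characteristic.
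\end{lemma}
\begin{proof}
Modulo $2$, we have $b\equiv e_j$, and $M$ is tridiagonal with ones next to the diagonal. So $\iota=|\det(b,Mb,\dots,M^{j-1}b)|$ is odd. In particular $b$ is a cyclic vector over $\QQ$, and $M$ has a simple spectrum. Both $\|b\|$ and $\|M\|$ are at most $3jH$, so Hadamard's inequality gives $\iota\le(3jH)^{j^2}$.

The module $\Lambda/\ZZ[x]b$ is annihilated by $\iota$ and by $\varphi(M)$, so every exceptional ideal contains both. There are at most $j$ such ideals for each prime factor of $\iota$. Their total number is at most $j^3\log(3jH)\le z^4$.
\end{proof}

\subsection{Anti-concentration}
Call $M$ \emph{robust} if, for every $I\subseteq[j]$ with $|I|\le\sqrt j$, the submatrix with rows outside $I$ and columns in $I$ has rank $|I|$ modulo every odd prime.

\begin{lemma}\label{lem:robust}
For large $j$ and either sign, $M_j^\pm$ is robust with probability at least $1-2^{-j/7}$.
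\end{lemma}
\begin{proof}
Fix $I$. The entries of the submatrix are independent. Each takes a given residue modulo an odd prime $p$ with probability at most $\lceil H/p\rceil/H\le\min(p,H)^{-1/2}$. We use the following bound: if independent coordinates each take any given value with probability at most $\rho$, then the vector lies in a given subspace of codimension $t$ with probability at most $\rho^t$. Indeed, on such a subspace some $t$ coordinates are determined by the others.

Split the rows into two parts, each with at least $j/3+|I|$ rows. Exposing the columns one by one, we see that the first part has rank $|I|$ over $\QQ$ except with probability $j2^{-j/3}$. In that case it has a nonzero maximal minor. This minor has at most $j\log(3jH)\le j^2H$ prime factors, and only these primes can violate robustness. For each odd one, the second part has rank below $|I|$ with probability at most $j\min(p,H)^{-j/6}$. So $I$ fails with probability at most
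\[
j2^{-j/3}+j\sum_{p\ge3}p^{-j/6}+j^3H^{1-j/6}\le2^{-j/6+o(j)} .
\]
There are only $2^{o(j)}$ sets $I$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $j$ be large and $M$ robust. Let $\psi\colon\Lambda\to V$ be a surjection of $\ZZ[x]$-modules, where $V$ has dimension $t\ge1$ over $\FF_p$ and $p$ is odd. Then a random border satisfies
\[
\Pr[\psi(b)=0]\le\min\Bigl\{\tfrac25,\ |V|^{-2/5}+z^{-\min(t/40,\,10)}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Put $u=\lceil t/2\rceil$. It suffices to show
\begin{equation}\label{eq:anti}
\Pr[\psi(b)=0]\le\max\bigl\{(1/p+z^{-1/10})^u,\ z^{-10}\bigr\}.
\end{equation}
Indeed, $1/p+z^{-1/10}\le\max(1.2/p,\,6z^{-1/10})$, where $1.2/p\le\min(2/5,\,p^{-4/5})$ and, for large $j$, $6z^{-1/10}\le z^{-1/20}\le2/5$.

Let $a_i=\psi(e_i)$. Some $t$ of these vectors form a basis of $V$. Conditioning on the other coordinates of $\xi$ bounds the probability by
\[
(\lceil H/p\rceil/H)^t\le\min(1/2,\ 1/p+1/H)^t .
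\]
This proves \eqref{eq:anti} if $H\ge j$, and also if $H<j$ and $t\ge10\log j$. So assume $z=j$ and $t<10\log j$.

Let $|I|\le\sqrt j$, and let $V'$ be the $\FF_p$-span of the $a_i$ with $i\notin I$. For $i\notin I$, the identity $xa_i=\sum_lM_{il}a_l$ shows that $\sum_{l\in I}M_{il}a_l\in V'+xV'$. By robustness, $a_l\in V'+xV'$ for every $l\in I$. Hence $V=V'+xV'$ and $\dim V'\ge u$. We can therefore greedily pick $\ell=\lfloor\sqrt j/u\rfloor\ge j^{1/3}$ disjoint sets $I_1,\dots,I_\ell$, each indexing $u$ linearly independent vectors $a_i$.

For $y\in\FF_p$, represented with $|y|<p/2$, let $\omega(y)=|\EE\exp(2\pi\mathrm{i}\,\xi_1y/p)|$. At least two thirds of the values of $\xi_1$ can be grouped into consecutive pairs, so
\[
\omega(y)\le\tfrac13+\tfrac23\cos(\pi y/p)\le\exp(-2y^2/p^2).
\]
Let $f$ be a uniformly random $\FF_p$-linear form on $V$. For each $s$, the values $f(a_i)$ with $i\in I_s$ are independent and uniform. Fourier inversion and H\"older's inequality give
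\[
\Pr[\psi(b)=0]\le\EE_f\prod_{s=1}^{\ell}\prod_{i\in I_s}\omega\bigl(2f(a_i)\bigr)
\le\Bigl(\frac1p\sum_{y\in\FF_p}\omega(y)^\ell\Bigr)^{u}
\le\Bigl(\frac1p+\sqrt{\frac{\pi}{2\ell}}\Bigr)^{u}.
\]
This implies \eqref{eq:anti} for large $j$.
\end{proof}

\subsection{A bounded number of generators}
Fix a sufficiently large absolute constant $g\ge400$. Call the leading $j\times j$ block of $X$ \emph{good} if both $M_j^+$ and $M_j^-$ are robust and have multiplicity at most $g$ at every maximal ideal.

\begin{lemma}\label{lem:good}
For $g\le j\le m$, the leading $j\times j$ block of $X$ is good with probability at least $2^{-j/10}$.
\end{lemma}
\begin{proof}
Let $\beta_j$ be this probability. For $j=g$ the condition on multiplicities is automatic, and Lemma~\ref{lem:robust} gives the bound.

Now condition on a good block of size $j$. Adding a border raises each multiplicity by at most one. It does not raise the multiplicity at $\mm$ if $b$ is nonzero in $\Lambda/\mm\Lambda$, because then $b$ lies outside the column space of $M-xI$ and the rank increases. By Lemma~\ref{lem:few}, for each sign at most $z^4$ ideals have multiplicity $g$, and all have odd characteristic. Apply Lemma~\ref{lem:anti} to $V=\Lambda/\mm\Lambda$ for each of them. Some multiplicity exceeds $g$, for some sign, with probability at most
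\[
2\Bigl(\sum_{q\ge3}q\cdot q^{-2g/5}+z^4\cdot z^{-10}\Bigr)\le0.01 .
\]
By Lemma~\ref{lem:robust} and induction, $\beta_{j+1}\ge0.99\,\beta_j-2\cdot2^{-(j+1)/7}\ge2^{-(j+1)/10}$.
\end{proof}

\begin{lemma}\label{lem:generate}
There is an absolute constant $r$ with the following property. Let $M=M_j^\pm$ come from a good block with $j\ge g$, and let $\Xi$ be a set containing at least half of the possible borders. Then some $b_1,\dots,b_r\in\Xi$ generate $\Lambda$ as a $\ZZ[x]$-module.
\end{lemma}
\begin{proof}
Fix $b_1\in\Xi$. Draw $g$ groups of $s$ further vectors, independently and uniformly from $\Xi$. By Nakayama's lemma, it suffices that the vectors span $\Lambda/\mm\Lambda$ for each of the at most $z^4$ ideals $\mm$ that are exceptional for $b_1$ in Lemma~\ref{lem:few}.

Fix such an ideal, with residue field of size $q$. Suppose that the vectors drawn so far span a proper subspace of $\Lambda/\mm\Lambda$, and apply Lemma~\ref{lem:anti} to the quotient by it. Restricting to $\Xi$ at most doubles probabilities. So, as $j$ is large, a new vector lies in this subspace with probability at most
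\[
\max\bigl\{\min(4/5,\,4q^{-2/5}),\ z^{-1/80}\bigr\}.
\]
The dimension of $\Lambda/\mm\Lambda$ is at most $g$. The vectors therefore fail to span it only if an entire group fails to enlarge a proper subspace. Summing over the ideals, the failure probability is at most
\[
g\Bigl(\sum_{q\ge3}q\cdot\min(4/5,\,4q^{-2/5})^s+z^{4-s/80}\Bigr).
\]
This is less than $1$ for a large absolute constant $s$. Take $r=1+gs$.
\end{proof}

\subsection{Proof of part (a)}
Let $j=m-1$, and suppose that every $X$ has a forbidden pair \eqref{eq:pair} for at least one sign. Then each good $j\times j$ block has a sign for which at least half of the borders give a forbidden pair. Let $M=M_j^\pm$ for that sign. By Lemma~\ref{lem:generate}, choose such borders $b_1,\dots,b_r$ that generate $\Lambda$.

Let $v_1,\dots,v_j$ be an orthonormal eigenbasis of $M$, with eigenvalues $\theta_1<\dots<\theta_j$. The pair belonging to $b_i$ consists of $\varphi(M)$ and
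\[
\varphi(M)\cdot\Bigl(x-T_{mm}-\sum_{l=1}^j\frac{(b_i^\top v_l)^2}{x-\theta_l}\Bigr).
\]
It determines all $\theta_l$ and all $|b_i^\top v_l|$. Define the \emph{record} of the good block to be the chosen sign, the $r$ forbidden pairs, and the signs of the $rj$ numbers $b_i^\top v_l$. There are at most $2|\Sigma|^r2^{rj}$ records.

Suppose that $M$ and $M'$ have the same record. The orthogonal map $O\colon v_l\mapsto v_l'$ satisfies $OM=M'O$ and $Ob_i=b_i'$ for all $i$. Both families of borders generate their modules, so $O$ maps $\ZZ^j$ onto $\ZZ^j$. Hence $O$ is a signed permutation matrix, and at most $2^jj!$ good blocks share a record. By Lemma~\ref{lem:good},
\[
2^{-j/10}H^{j(j-1)/2}\le2\,|\Sigma|^r\,2^{rj}\,2^jj! .
\]
For large $d$ this forces $|\Sigma|\ge H^{j^2/(3r)}\ge H^{d^2/(27r)}$. So (a) holds for every $c<1/(27r)$. \qed

\section{Proof of the Completeness Bound (Theorem~\ref{thm:upper})}\label{app:upper}

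Let $A$ be a simple-spectrum $h$-graph on $n$ vertices. Let $\cW$ be its coherent algebra, the real span of the indicator matrices of the stable $2$-WL color classes of pairs. It contains $I$ and $A$ and is closed under products and transposition. Call the color classes of vertices \emph{cells}. The coordinate projection $E_F$ onto a cell $F$ lies in $\cW$, and the diagonal of every matrix in $\cW$ is constant on each cell.

Since $\cW$ is closed under transposition, $\RR^n$ is an orthogonal sum of minimal nonzero $\cW$-invariant subspaces. We call them \emph{blocks}. The \emph{support} of a block is the set of vertices on which some vector of the block is nonzero.

\subsection{Structure of the blocks}
\begin{lemma}\label{lem:blocks}
Let $W$ be a block of dimension $d$ whose support has size $\sigma$. The orthogonal projection onto $W$ lies in $\cW$. In a suitable basis, $A$ acts on $W$ by an integer $d\times d$ matrix whose rows have $\ell_1$-norm at most $h\sigma$. For a graph of maximum degree $\Delta$, these norms are at most $\Delta$. Different blocks have different matrices.
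\end{lemma}
\begin{proof}
The block contains a unit eigenvector $v$ of $A$. Since the spectrum is simple, $vv^\top$ is a polynomial in $A$. By minimality, every $y\in W$ has the form $Yv$ with $Y\in\cW$, and so $yy^\top=Yvv^\top Y^\top\in\cW$. Summing over an orthonormal basis shows that the projection onto $W$ lies in $\cW$.

The diagonal of $yy^\top$ shows that the entries of every $y\in W$ have constant absolute value on each cell $F$. So $E_FW\subseteq W$ has dimension at most one, since otherwise it would contain a nonzero vector vanishing somewhere on $F$. As $W=\bigoplus_FE_FW$, the block has a basis $y_1,\dots,y_d$ of $\pm1$ vectors on distinct cells, extended by zero.

Write $Ay_l=\sum_ia_{il}y_i$, and evaluate at a vertex $p$ in the cell of $y_i$. This shows that $a_{il}$ is a signed sum of the weights between $p$ and the cell of $y_l$, which gives integrality and both bounds. Different blocks have disjoint spectra, hence different matrices.
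\end{proof}

\begin{lemma}\label{lem:base}
If a set $S$ of vertices meets the support of every block, then the WL dimension of $A$ is at most $|S|+2$.
\end{lemma}
\begin{proof}
The span of the vectors $Ye_s$, with $Y\in\cW$ and $s\in S$, is $\cW$-invariant. Taking $Y$ to be the projection onto a block, we see that it contains a nonzero vector of every block. So it is $\RR^n$. If $(p,s)$ and $(p',s)$ have the same $2$-WL color for all $s\in S$, then every vector $Ye_s$ has equal entries at $p$ and $p'$, so $p=p'$. Thus, once the vertices of $S$ are individualized, $2$-WL gives all vertices different colors.

In the game with $|S|+3$ pairs of pebbles, Spoiler first pebbles $S$ and then plays with the other three pairs. If Duplicator survives, the two individualized $h$-graphs are $2$-WL indistinguishable. Matching vertices of equal color is then an isomorphism.
\end{proof}

\subsection{Meeting all supports}
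\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $L=\sqrt{\log n/(8\log H)}$. We find a set of at most $3n/L$ vertices that meets every support. Since $3\sqrt8<9$, Lemma~\ref{lem:base} then gives the first bound. If $L\le1$, take all vertices. So assume $L>1$.

Call a block \emph{small} if its dimension $d$ and support size $\sigma$ satisfy $d<L$ and $\sigma<L^2/d$. For $\rho\ge d$, the number of vectors in $\ZZ^d$ of $\ell_1$-norm at most $\rho$ is at most $2^d\binom{\lfloor\rho\rfloor+d}{d}\le(11\rho/d)^d$. By Lemma~\ref{lem:blocks} with $\rho=hL^2/d$, the number of small blocks of dimension $d$ is at most
\[
\bigl(11hL^2/d^2\bigr)^{d^2}\le\bigl(11h\,e^{1/e}\bigr)^{L^2}\le(16h)^{L^2}\le H^{4L^2}=\sqrt n .
\]
Here we used $t^{1/t}\le e^{1/e}$ for $t=L^2/d^2$. So there are at most $L\sqrt n\le n/L$ small blocks.

Select each vertex independently with probability $1/L$. A block that is not small has its support missed with probability at most $d/L$. This is trivial if $d\ge L$. Otherwise the probability is at most $e^{-\sigma/L}\le e^{-L/d}\le d/L$. The dimensions sum to $n$, so in expectation at most $n/L$ such blocks are missed. Now add one vertex for every missed block. The resulting set meets every support and has expected size at most $3n/L$.

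For maximum degree $\Delta$, each row of a block's matrix is a sum of at most $\Delta$ signed unit vectors. So there are at most $(2d+1)^{\Delta d}$ blocks of dimension $d$. Put $L=\log n/(4\Delta\log\log n)$. For large $n$, at most $Ln^{1/4}$ blocks have dimension below $L$, and at most $n/L$ blocks have dimension at least $L$. Choose one vertex for each block and apply Lemma~\ref{lem:base}.
\end{proof}

\section{Proof for the Laplacian (Theorem~\ref{thm:laplace})}\label{app:laplace}

A $k$-hard pair has more than $k$ vertices, so only the construction is needed.

\subsection{Definition of the graphs}
Let $G$ be as in Fact~\ref{fact:base}, with $N=O(k)$ and treewidth at least $k+1$. Put $C=1000$. Start from $G_U$ and turn each fiber into a clique. Add a path $Y_0$ on $2C$ new vertices and paths $Y_1,\dots,Y_N$ on $C$ new vertices each. Order these \emph{classes} as
\[
Y_0,\ F_1,\ Y_1,\ F_2,\ Y_2,\ \dots,\ F_N,\ Y_N,
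\]
and join each $Y_v$ completely to all earlier classes. The graph has $O(k)$ vertices. The number of join edges at a vertex is $a_v=C(N-v+1)$ in $F_v$, is $b_0=CN$ in $Y_0$, and is $b_v=C(N+1)+4v$ in $Y_v$ for $v\ge1$.

The vertices of $F_v$ are exactly those of degree $a_v+9$. So an isomorphism between the graphs for $U=\emptyset$ and $U=\{1\}$ would preserve the fibers and restrict to an isomorphism $G_\emptyset\to G_{\{1\}}$, contrary to Fact~\ref{fact:cfi}. Duplicator wins by extending the bijections of Fact~\ref{fact:cfi} by the identity on the paths. Hence the two graphs form a $k$-hard pair.

\subsection{Simple spectrum}
The Laplacian has three kinds of invariant subspaces, which together span the whole space.

\paragraph{Type 1: vectors on $Y_v$ with sum zero.} The eigenvalues are $b_v+2-2\cos(\pi i/|Y_v|)$ for $1\le i<|Y_v|$. They are distinct, also for different $v$, because the intervals $(b_v,b_v+4)$ are disjoint.

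\paragraph{Type 2: the span of $s_{u,e}$ and $s_{v,e}$, for $e=uv$.} The Laplacian acts as
\[
\begin{pmatrix}a_u+10&-2\\-2&a_v+10\end{pmatrix}.
\]
If $t=a_u-a_v>0$, the eigenvalues are $a_u+10+\eta$ and $a_v+10-\eta$, where $\eta=(\sqrt{t^2+16}-t)/2$. The number $\eta$ lies in $(0,4/C)$ and decreases strictly with $t$. So an eigenvalue determines one endpoint of $e$ by its approximate position, and the other by its signed offset. These eigenvalues are therefore distinct.

\paragraph{Type 3: vectors constant on classes.} This space has dimension $2N+1$. On it the Laplacian equals $\mathcal L_1+\mathcal L_2$, where $\mathcal L_1$ is the Laplacian of the join edges and $\mathcal L_2$ that of the CFI edges. The spectrum of $\mathcal L_2$ lies in $[0,12]$.

For a class $X\ne Y_0$, let $Z$ be the union of the earlier classes and put $y=\one_X-(|X|/|Z|)\one_Z$.
\begin{itemize}
\item If $X=Y_v$, then $\mathcal L_1y=(b_v+C)y$. Since $|Z|\ge Cv$, the restriction of $y$ to the fibers has norm at most $2$. So $\|\mathcal L_2y\|\le24<\sqrt C\le\|y\|$.
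\item If $X=F_v$, then $\mathcal L_1y=a_vy$. The vector $(\mathcal L_2-6I)\one_v=-2\sum_{u:\,uv\in E(G)}\one_u$ has norm $4\sqrt3$, and $y-\one_v$ has norm at most $4/\sqrt C$. Since $\|y\|\ge2$, we get $\|(\mathcal L_2-6I)y\|\le4\sqrt3+24/\sqrt C<3.9\,\|y\|$.
\end{itemize}
A symmetric matrix $M$ with $\|(M-\lambda I)y\|<\varepsilon\|y\|$ has an eigenvalue at distance less than $\varepsilon$ from $\lambda$. So there is an eigenvalue of Type 3 in each of the $2N$ disjoint intervals
\begin{equation}\label{eq:intervals}
(a_v+2.1,\ a_v+9.9),\qquad(b_v+C-1,\ b_v+C+1)\qquad(1\le v\le N).
\end{equation}
Together with $0$, these are all $2N+1$ eigenvalues of Type 3. They are distinct, and none is of Type 2.

\paragraph{Type 1 differs from the other types.} The Laplacian acts on Type 2, and on Type 3 in the basis of class indicators, by matrices with even integer entries. These eigenvalues are therefore twice algebraic integers. An eigenvalue of Type 1 has this form only if $\cos(\pi i/|Y_v|)$ is an algebraic integer. All conjugates of this cosine lie in $(-1,1)$, so its norm, and hence the cosine itself, must then be zero. The only candidates are thus the numbers $b_v+2$.

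For $v=0$ this number is $a_1+2$. For $v\ge1$ it exceeds $a_1+11$ and is congruent to $2$ modulo $4$, while every $b_{v'}+C$ is divisible by $4$. In both cases it is nonzero, avoids the intervals \eqref{eq:intervals}, and is not of Type 2. Hence the Laplacian has a simple spectrum. \qed

\end{document}
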